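# A BFGS variant of the SQP method for inequality constrained optimization and its global convergence without bounds on the matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global convergence theorems for SQP methods usually assume that the quasi-Newton matrices are bounded and uniformly positive definite. We remove this assumption for the always consistent subproblem of Mo, Zhang and Wei, combined with a phase I–phase II line search and Powell's damped BFGS update. The data are assumed to have locally Lipschitz gradients. With an arbitrarily small curvature threshold in the update and a test that may discard a step, every accumulation point is a Fritz John point or a stationary point of the constraint violation. It is a KKT point if it satisfies the extended Mangasarian–Fromovitz condition. Even without the test, bounded iterates converge to a single stationary point, provided that the data are tame (for example, analytic) and the feasible accumulation points satisfy the Mangasarian–Fromovitz condition. With neither threshold nor test, every accumulation point is optimal for a convex problem with a Slater point, provided that iterates and directions are bounded. An example shows that convexity cannot be omitted from the last result.

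*Keywords:* SQP method; Inequality constrained optimization; Damped BFGS update; Global convergence

## 1. Introduction

Our subject is the nonlinear program

$$
\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1}
$$

where $f,c_i:\mathbb R^n\to\mathbb R$ have locally Lipschitz gradients.

The linearized constraints of the standard sequential quadratic programming (SQP) method can be inconsistent. Mo, Zhang and Wei [19] avoid this by computing the direction at $x_k$ from

$$
\begin{aligned}
\min_{d,z}\quad & z+\tfrac12 d^TB_kd\\
\text{s.t.}\quad & \nabla f(x_k)^Td\le z,\qquad c_i(x_k)+\nabla c_i(x_k)^Td\le z,\quad i\in I.
\end{aligned}\tag{2}
$$

Their main theorem asserts that each accumulation point is a Karush–Kuhn–Tucker (KKT) point or a feasible "weak stationary" point. It has four hypotheses: bounded iterates and subproblem solutions, $C^2$ data, a linear independence condition at every point of $\mathbb R^n$, and

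$$
M_1\|d\|^2\le d^TB_kd\le M_2\|d\|^2\quad\text{for all }d\text{ and }k,\tag{3}
$$

with $M_1,M_2>0$. Their computations use the damped BFGS update of Powell [22], which does not guarantee (3).

The first three hypotheses have been relaxed in several ways. For $B_k$ equal to the identity, Polak and He [20] showed that all accumulation points of a phase I–phase II method are stationary. Related subproblems with variable matrices appear in [3,13]. Gill, Kungurtsev and Robinson [11] analyzed a stabilized SQP method without a constraint qualification. Bolte and Pauwels [4] proved convergence of the whole sequence for several SQP methods on qualified semialgebraic and tame problems. Recently, Li and Milz [14] obtained an $O(\varepsilon^{-2})$ bound for a feasible direction type method with infeasible starts. All these results rest on bounds for the quadratic term, either assumed or built into the method. The general convergence theory based on the Kurdyka–Łojasiewicz inequality [1,2,10] likewise requires an angle, relative error or conditioning bound at every iteration.

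One can enforce (3) by resetting or truncating $B_k$, at the cost of discarding curvature information. Much less is known when the BFGS recursion is left to run. Powell [21] and Byrd and Nocedal [5] treated convex unconstrained problems. Li and Fukushima [15] covered nonconvex ones by correcting the secant vector; without a correction the BFGS method can cycle [8,18]. These techniques have been carried over to equality constraints [6,16], nonsmooth problems [7] and multiobjective problems [24]. Trust region methods also tolerate linear growth of $\|B_k\|$ [23]. On general nonconvex problems, such arguments give stationarity only along a subsequence. Stationarity of all accumulation points is known for a modified limited memory method without constraints [17].

We study (2) with a full memory damped BFGS update that is never reset, rescaled or skipped. Our algorithm has a curvature threshold $r\ge0$ and an optional test that discards a step while keeping its update. Without assuming (3), we prove the following.

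1. If $r>0$ and the test is used, every accumulation point is stationary. Neither boundedness nor a constraint qualification is needed. Under the linear independence condition of [19], every accumulation point is a KKT point, so the weak alternative disappears (Theorem 1).
2. If $r>0$, the data are tame, the iterates are bounded and their feasible accumulation points satisfy the Mangasarian–Fromovitz condition, then the whole sequence converges, with or without the test (Theorem 2).
3. If $r=0$ and the test is omitted, the update is exactly Powell's. For a convex problem with a Slater point and bounded iterates and directions, every accumulation point is a solution (Theorem 3). For a nonconvex problem, the iterates can converge to a nonstationary point (Example 2).

To our knowledge these results are new, and the second is new even without constraints. Its main ingredient is Lemma 6, a finite length argument that needs well conditioned steps only on a set of iterations of positive density.

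We do not keep the line search of [19]. Example 1 shows that, as printed, it can stall at an infeasible point under all four hypotheses.

Section 2 states the algorithm and Section 3 proves the convergence theorems. Section 4 contains the two examples, and Section 5 concludes.

## 2. The algorithm

Put $c_0\equiv0$ and $\Phi(x)=\max_{0\le i\le m}c_i(x)$. Let $\Lambda$ be the set of $\mu=(\mu_0,\dots,\mu_m)\ge0$ with $\sum_i\mu_i=1$. For $\mu\in\Lambda$ define

$$
g(x,\mu)=\mu_0\nabla f(x)+\sum_{i\in I}\mu_i\nabla c_i(x),\qquad
w(x,\mu)=\sum_{i=0}^m\mu_i\big(\Phi(x)-c_i(x)\big)\ge0 .
$$

For positive definite $B_k$, subproblem (2) has a unique solution $(d_k,z_k)$ and a multiplier vector $\mu^k\in\Lambda$. We write $\Delta_k=\Phi(x_k)-z_k$.

The step length $t_k$ comes from a slight variation of the rule of Polak and He [20]:

$$
\begin{aligned}
f(x_k+td_k)&\le f(x_k)+t\big(\Phi(x_k)-\beta\Delta_k\big),\\
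c_i(x_k+td_k)&\le\Phi(x_k)-\beta t\Delta_k,\quad i\in I.
\end{aligned}\tag{4}
$$

Let $s_k=t_kd_k$ and $y_k=g(x_k+s_k,\mu^k)-g(x_k,\mu^k)$. If $r=0$, set $\hat y_k=y_k$. If $r>0$, use a correction of the type introduced in [15]:

$$
\hat y_k=y_k+\max\Big\{0,\ r-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}s_k .\tag{5}
$$

Thus $y_k$ is changed only when the observed curvature is below $r$.

Next apply Powell's damping [22]. Set $\xi_k=1$ if $\hat y_k^Ts_k\ge\frac15s_k^TB_ks_k$, and otherwise set

$$
\xi_k=\frac{\frac45s_k^TB_ks_k}{s_k^TB_ks_k-\hat y_k^Ts_k}.
$$

The update is

$$
\tilde y_k=\xi_k\hat y_k+(1-\xi_k)B_ks_k,\qquad
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\tilde y_k\tilde y_k^T}{\tilde y_k^Ts_k}.\tag{6}
$$

We have $\tilde y_k^Ts_k=\max\{\hat y_k^Ts_k,\frac15s_k^TB_ks_k\}>0$, so $B_{k+1}$ is positive definite.

For $d_k\neq0$ put

$$
\kappa_k=\frac{d_k^TB_kd_k}{\|d_k\|^2},\qquad K_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k}.
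$$

The Cauchy–Schwarz inequality gives $\kappa_k\le K_k$. The standard trace and determinant identities for (6) are

$$
\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-K_k+\frac{\|\tilde y_k\|^2}{\tilde y_k^Ts_k},\qquad
\frac{\det B_{k+1}}{\det B_k}=\frac{\tilde y_k^Ts_k}{s_k^TB_ks_k}.\tag{7}
$$

The optional test uses the function $\psi(B)=\operatorname{tr}B-\ln\det B>0$ of Byrd and Nocedal [5]. By (7), its change in one update is computed from a few inner products.

**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, numbers $\beta,\omega\in(0,1)$, $r\ge0$ and $\Gamma\in(0,\infty]$. Set $k=0$.

*Step 1.* Solve (2) for $d_k$, $z_k$ and $\mu^k$. Stop if $d_k=0$.

*Step 2.* Let $\bar t_k=\min\{1,\Delta_k/(r\|d_k\|^2)\}$, with $\bar t_k=1$ if $r=0$. Let $t_k$ be the largest of $\bar t_k,\omega\bar t_k,\omega^2\bar t_k,\dots$ that satisfies (4).

*Step 3.* Compute $B_{k+1}$ from (6).

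*Step 4.* If $\psi(B_{k+1})\ge\psi(B_k)-\Gamma$, *accept* the step and set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$. Increase $k$ by one and return to Step 1.

The choice $\Gamma=\infty$ switches the test off.

## 3. Global convergence

There is one standing assumption.

**Assumption 1.** The gradients of $f$ and $c_i$, $i\in I$, are locally Lipschitz continuous.

We measure stationarity by the continuous function

$$
\theta(x)=\min_{\mu\in\Lambda}\big\{\|g(x,\mu)\|^2+w(x,\mu)\big\}.\tag{8}
$$

**Definition 1.** A point $x$ is called

1. *stationary* if $\theta(x)=0$;
2. *regular* if no convex combination of the gradients $\nabla c_i(x)$ with $i\in I$ and $c_i(x)=\Phi(x)$ is zero.

A feasible stationary point is a Fritz John point. At an infeasible stationary point the minimizer in (8) has $\mu_0=0$, so the point is stationary for $\Phi$.

Regularity is the extended Mangasarian–Fromovitz condition, and it follows from the linear independence assumed in [19]. At a regular stationary point we must have $\mu_0>0$, and hence $\Phi(x)=0$. Therefore *a regular stationary point is a KKT point*.

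**Lemma 1.** *We have*

$$
B_kd_k=-g(x_k,\mu^k),\qquad \Delta_k=d_k^TB_kd_k+w(x_k,\mu^k)\le L_0\|d_k\|,\tag{9}
$$

*where $L_0$ is any bound for the norms of $\nabla f(x_k)$ and $\nabla c_i(x_k)$, $i\in I$. If $d_k=0$, then $x_k$ is stationary. Otherwise*

$$
\theta(x_k)\le(1+K_k)\Delta_k.\tag{10}
$$

**Proof.** The first identity is part of the optimality conditions of (2). Summing the complementarity conditions gives

$$
z_k=\sum_i\mu_i^kc_i(x_k)+g(x_k,\mu^k)^Td_k=\Phi(x_k)-w(x_k,\mu^k)-d_k^TB_kd_k .
$$

The constraint of (2) for an index $i\in\{0,\dots,m\}$ with $c_i(x_k)=\Phi(x_k)$ gives $z_k\ge\Phi(x_k)-L_0\|d_k\|$. This proves (9). The other statements follow by inserting $\mu^k$ in (8). □

**Lemma 2.** *Step 2 is well defined. Let $X$ be a bounded set and $D>0$. There are $L,C_1>0$ such that*

$$
t_k\ge\min\{1,\ C_1\Delta_k/\|d_k\|^2\}\ge\min\{1,C_1\kappa_k\},\qquad \|y_k\|\le L\|s_k\|,\tag{11}
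$$

*whenever $x_k\in X$, $d_k\ne0$, and either $r>0$ or $\|d_k\|\le D$.*

**Proof.** Let $L_0$ bound all gradients on $X$. If $r>0$, then (9) gives $\bar t_k\|d_k\|\le L_0/r$. So in both cases the points $x_k+td_k$, $0\le t\le\bar t_k$, lie in a fixed ball. Let $L$ be a Lipschitz constant for all gradients on that ball. The bound on $y_k$ follows. For these $t$, the constraints of (2) give

$$
\begin{aligned}
f(x_k+td_k)&\le f(x_k)+t\big(\Phi(x_k)-\Delta_k\big)+\tfrac12Lt^2\|d_k\|^2,\\
c_i(x_k+td_k)&\le(1-t)c_i(x_k)+tz_k+\tfrac12Lt^2\|d_k\|^2\\
&\le\Phi(x_k)-t\Delta_k+\tfrac12Lt^2\|d_k\|^2 .
\end{aligned}
$$

Thus (4) holds once $t\le2(1-\beta)\Delta_k/(L\|d_k\|^2)$. This proves (11) with $C_1=\min\{1/r,\,2\omega(1-\beta)/L\}$, where $1/0=\infty$. Taking $X=\{x_k\}$ and $D=\|d_k\|$ shows that Step 2 always terminates. □

From now on we suppose that the algorithm does not stop. If some iterate is feasible, let $k_0$ be the first such index and put $V=f$. Otherwise put $k_0=0$ and $V=\Phi$.

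**Lemma 3.** *The sequence $\{\Phi(x_k)\}$ is nonincreasing. For every accepted iteration $k\ge k_0$,*

$$
V(x_k)-V(x_{k+1})\ge\beta t_k\Delta_k\ge\beta r\|x_{k+1}-x_k\|^2.\tag{12}
$$

*If $\{x_k\}$ has an accumulation point, then $V(x_k)$ has a finite limit $V^*$, and the sum of $t_k\Delta_k$ over the accepted iterations is finite.*

**Proof.** By (4), an accepted step satisfies $\Phi(x_{k+1})\le\max\{0,\Phi(x_k)-\beta t_k\Delta_k\}$. Hence $\Phi$ does not increase and feasibility is preserved. The first inequality of (12) now follows from the first line of (4) if $V=f$, and from the second line if $V=\Phi$. The second inequality follows from $t_k\le\bar t_k$. Finally, a monotone sequence with a convergent subsequence converges, and we may sum (12). □

The next two lemmas adapt the self-correction arguments of [5,21] to (6).

**Lemma 4.** (1) *If $\|\hat y_k\|^2\le M\hat y_k^Ts_k$ for some $M>0$, then*

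$$
\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+M-\tfrac45K_k.\tag{13}
$$

(2) *Let $r>0$, let $X$ be bounded and let $0<\gamma<\infty$. There are $C_2,C_3>0$ such that, whenever $x_k\in X$, we have $\psi(B_{k+1})\le\psi(B_k)+C_2$ and*

$$
\psi(B_{k+1})\ge\psi(B_k)-\gamma\quad\Longrightarrow\quad t_k\Delta_k\ge C_3\,\theta(x_k).\tag{14}
$$

**Proof.** (1) We omit the index $k$. Since $\hat y^Ts\ge0$, we have $\xi\in[\frac45,1]$. By the triangle and Cauchy–Schwarz inequalities,

$$
\|\tilde y\|\le\xi\sqrt{M\hat y^Ts}+(1-\xi)\sqrt{Ks^TBs}\le\sqrt{\xi M+(1-\xi)K}\,\sqrt{\tilde y^Ts}.
$$

So $\|\tilde y\|^2/\tilde y^Ts\le M+K/5$, and (13) follows from (7).

(2) By (5) and (11),

$$
\tilde y_k^Ts_k\ge\hat y_k^Ts_k\ge r\|s_k\|^2,\qquad \|\hat y_k\|\le(2L+r)\|s_k\|.
$$

Hence (13) holds with $M=(2L+r)^2/r$, and $\det B_{k+1}/\det B_k\ge r/\kappa_k$. With $C_2=M+|\ln r|$ we obtain

$$
\psi(B_{k+1})-\psi(B_k)\le C_2-\chi_k,\qquad \chi_k=\tfrac45K_k-\ln\kappa_k .
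$$

Since $\ln\kappa_k\le\ln K_k\le\frac25K_k$, we have $\chi_k\ge\frac25K_k>0$. This gives the first assertion.

Under the hypothesis of (14), $\chi_k\le C_2+\gamma$. Therefore $K_k\le\frac52(C_2+\gamma)$ and $\kappa_k\ge e^{-C_2-\gamma}$. Now (10) and (11) give (14). □

**Lemma 5.** *Let $r>0$ and let $\{x_k\}$ be bounded. There are a set $J$ of accepted iterations, a constant $C_3>0$ and an integer $b\ge2$ such that $t_k\Delta_k\ge C_3\theta(x_k)$ for $k\in J$, and*

$$
|J\cap[N,bN)|\ge N\quad\text{for all large integers }N.\tag{15}
$$

**Proof.** Put $\gamma=\min\{1,\Gamma\}$ and $J=\{k:\psi(B_{k+1})\ge\psi(B_k)-\gamma\}$. These iterations are accepted, and (14) applies to them. With $n_k=|J\cap[0,k)|$, Lemma 4 gives

$$
0<\psi(B_k)\le\psi(B_0)+C_2n_k-\gamma(k-n_k).
$$

Hence $\liminf n_k/k\ge\gamma/(C_2+\gamma)$. For an integer $b>2(C_2+\gamma)/\gamma$ and large $N$ we get $n_{bN}\ge2N$, which implies (15). □

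Outside $J$ we have no bound on the conditioning of a step, and we have no uniform bound on the gaps in $J$. The usual step by step Łojasiewicz argument is therefore unavailable. Instead, we bound the length of a whole block of iterations by using the members of $J$ in the preceding block.

**Lemma 6.** *Let $\{e_k\}$ be positive and nonincreasing with limit $0$. Let $p$ be positive, nonincreasing and integrable on an interval $(0,\tau_0)$, and put $\varphi(\tau)=\int_0^\tau p$. Suppose that $J$ satisfies (15) and that, for some $a>0$ and all large $k$,*

$$
e_k-e_{k+1}\ge a\|x_{k+1}-x_k\|^2,\qquad\text{and}\qquad e_k-e_{k+1}\ge\frac{a}{p(e_k)^2}\ \text{ if }k\in J.\tag{16}
$$

*Then, for all large $N$,*

$$
\sum_{k\ge bN}\|x_{k+1}-x_k\|\le\frac ba\,\varphi(e_N).\tag{17}
$$

**Proof.** For $j\ge0$ put $N_j=b^jN$, $E_j=e_{N_j}$ and $A_j=\varphi(E_j)-\varphi(E_{j+1})$. For $k\in J\cap[N_j,N_{j+1})$, monotonicity of $p$ and (16) give

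$$
\varphi(e_k)-\varphi(e_{k+1})\ge p(e_k)(e_k-e_{k+1})\ge\frac a{p(e_k)}\ge\frac a{p(E_{j+1})}.
$$

There are at least $N_j$ such indices, so $A_j\ge aN_j/p(E_{j+1})$. Also $A_{j+1}\ge p(E_{j+1})(E_{j+1}-E_{j+2})$. Multiplying these two inequalities eliminates $p$:

$$
A_jA_{j+1}\ge aN_j(E_{j+1}-E_{j+2}).
$$

By the Cauchy–Schwarz inequality and the first condition in (16),

$$
\Big(\sum_{N_{j+1}\le k<N_{j+2}}\|x_{k+1}-x_k\|\Big)^2\le\frac{b^2N_j}{a}(E_{j+1}-E_{j+2})\le\frac{b^2}{a^2}A_jA_{j+1}.
$$

The length of this block is thus at most $\frac b{2a}(A_j+A_{j+1})$. Summation over $j\ge0$ gives (17). □

**Lemma 7.** *Let $\{x_k\}$ be bounded, and let all its accumulation points be feasible and regular. There is $\eta>0$ such that, for all large $k$, either $\theta(x_k)\ge\eta$ or every minimizer in (8) at $x_k$ has $\mu_0\ge\eta$. In particular,*

$$
\theta(x_k)\ge\eta\,\Phi(x_k)\quad\text{for all large }k.\tag{18}
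$$

**Proof.** If the first assertion fails, then along a subsequence $\theta(x_k)\to0$ and there are minimizers with $\mu_0\to0$. Passing to a limit gives an accumulation point $\bar x$ and $\bar\mu\in\Lambda$ with $\bar\mu_0=0$, $g(\bar x,\bar\mu)=0$ and $w(\bar x,\bar\mu)=0$. This contradicts regularity. Inequality (18) follows from $w(x,\mu)\ge\mu_0\Phi(x)$ and $\Phi(x_k)\to0$. □

We call the data *tame* if the restrictions of $f$ and the $c_i$ to open balls are all definable in one o-minimal structure on the real field. Semialgebraic and real analytic data are tame, with the structure $\mathbb R_{\rm an}$. We use the following standard facts [9].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- Derivatives of definable functions are definable, and a definable family of nonempty sets has a definable selection.
- A definable function on $(0,\tau_0)$ is $C^1$ and monotone after $\tau_0$ is reduced.
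- In $\mathbb R_{\rm an}$, a positive definable function on $(0,\tau_0)$ is asymptotic at $0$ to a constant multiple of a rational power of $\tau$.

The next proof uses Kurdyka's idea of selecting the least residual on each level set [12].

**Lemma 8.** *Let $r>0$, let the data be tame, and let $\{x_k\}$ be bounded with all its feasible accumulation points regular. Put $e_k=V(x_k)-V^*$. There is a positive, nonincreasing and integrable function $p$ on some $(0,\tau_0)$ such that*

$$
\theta(x_k)\ge p(e_k)^{-2}\quad\text{for all large }k.\tag{19}
$$

*For semialgebraic or analytic data one can take $p(\tau)=C\tau^{-\nu}$ with $\nu\in(\frac12,1)$.*

**Proof.** By Lemma 5, infinitely many steps are accepted. So $e_k>0$ for $k\ge k_0$ by (12). If $V=\Phi$ and $V^*=0$, then (18) gives (19) with $p(\tau)=\eta^{-1/2}\tau^{-3/4}$.

Two cases remain. Let $X$ be a closed ball containing the iterates.

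*Case 1: $V=f$.* Take $\eta$ from Lemma 7 and put $S=\{(x,\mu)\in X\times\Lambda:\Phi(x)=0,\ \mu_0\ge\eta\}$.

*Case 2: $V=\Phi$ and $V^*>0$.* Put $\eta=1$ and $S=X\times\Lambda$.

Let $S_\tau$ be the compact set of $(x,\mu)\in S$ with $V(x)=V^*+\tau$. In both cases, for large $k$, either $\theta(x_k)\ge\eta$ or $x_k$ and a minimizer in (8) form an element of $S_{e_k}$. If $S_\tau$ is empty for all small $\tau>0$, then $p\equiv\eta^{-1/2}$ suffices.

Otherwise $S_\tau$ is nonempty for all small $\tau>0$. Select definably a minimizer $(x(\tau),\mu(\tau))$ of $\|g\|^2+w$ on $S_\tau$, and denote the minimum by $\rho(\tau)^2$, with $\rho\ge0$. Put

$$
u_i(\tau)=\sqrt{\Phi(x(\tau))-c_i(x(\tau))},\qquad 0\le i\le m.
$$

On a small interval $(0,\tau_0)$, the $u_i$ and the coordinates of $x$ are $C^1$, monotone and bounded. Hence

$$
h=\|x'\|+2\sum_{i\in I}|u_i'|
$$

is integrable. Along the curve, $\|g\|\le\rho$ and $\mu_iu_i\le\sqrt{\mu_i}\,u_i\le\rho$.

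In Case 1, $f(x(\tau))=V^*+\tau$ and $c_i(x(\tau))=-u_i^2$. Differentiation gives

$$
g^Tx'=\mu_0-2\sum_{i\in I}\mu_iu_iu_i',
$$

so $\eta\le\mu_0\le\rho h$.

In Case 2, $c_i(x(\tau))=V^*+\tau-u_i^2$, so

$$
g^Tx'=\mu_0\nabla f^Tx'+1-\mu_0-2\sum_{i\in I}\mu_iu_iu_i' .
$$

Since $u_0\ge\sqrt{V^*}$, we have $\mu_0\le\rho/\sqrt{V^*}$. If $L_0$ bounds $\|\nabla f\|$ on $X$, it follows that

$$
1\le\rho h+\rho(1+L_0h)/\sqrt{V^*}.
$$

In both cases $1/\rho\le C(1+h)$ for some $C\ge\eta^{-1/2}$, so (19) holds with $p=C(1+h)$. This function is definable and integrable, hence monotone near $0$. If it is nondecreasing there, replace it by a constant upper bound. In $\mathbb R_{\rm an}$, integrability forces its asymptotic exponent to exceed $-1$. It is then bounded near $0$ by a multiple of $\tau^{-\nu}$ for some $\nu\in(\frac12,1)$. □

We can now prove the main results.

**Theorem 1.** *Let Assumption 1 hold, and let $r>0$ and $\Gamma<\infty$. Then Algorithm 1 either stops at a stationary point or generates a sequence all of whose accumulation points are stationary. Every regular accumulation point is a KKT point of (1).*

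**Proof.** Finite termination is covered by Lemma 1. Let $\bar x$ be an accumulation point of an infinite sequence.

A discarded step lowers the positive quantity $\psi(B_k)$ by more than $\Gamma$ and leaves the iterate unchanged. So every run of discarded steps ends with an accepted step from the same point. Consequently $x_k\to\bar x$ along an infinite set of accepted iterations.

Apply Lemma 4(2) with $\gamma=\Gamma$ and with $X$ a ball around $\bar x$. Along this set, $t_k\Delta_k\ge C_3\theta(x_k)$ for large $k$, while $t_k\Delta_k\to0$ by Lemma 3. Hence $\theta(\bar x)=0$. The last assertion was noted after Definition 1. □

**Remark 1.** The matrices allowed in [19] are covered as well. Suppose that Step 3 is replaced by any rule satisfying (3) and that $\Gamma=\infty$. Then $K_k\le M_2$, $\kappa_k\ge M_1$ and $\|d_k\|\le L_0/M_1$. By (10) and (11), $t_k\Delta_k\ge C_3\theta(x_k)$ at every iterate near $\bar x$, and the conclusion of Theorem 1 follows in the same way.

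**Theorem 2.** *Let Assumption 1 hold, let $r>0$ and $\Gamma\in(0,\infty]$, and let Algorithm 1 generate an infinite bounded sequence.*

1. *We have $\min_{j\le k}\theta(x_j)=o(1/k)$.*
2. *If the data are tame and every feasible accumulation point is regular, then $\sum_k\|x_{k+1}-x_k\|<\infty$. The limit $x^*$ is stationary, and it is a KKT point if it is feasible.*
3. *If, in addition, the data are semialgebraic or analytic, then $\|x_k-x^*\|=O(k^{-\sigma})$ for some $\sigma>0$.*

**Proof.** (1) By Lemmas 3 and 5, $\sum_{k\in J}\theta(x_k)<\infty$. By (15),

$$
\min_{j<bN}\theta(x_j)\le\frac1N\sum_{k\in J,\ k\ge N}\theta(x_k)=o(1/N).
$$

(2) Let $e_k$ and $p$ be as in Lemma 8, and put $a=\beta\min\{r,C_3\}$. The first condition in (16) follows from (12) for accepted steps and is trivial for discarded ones. The second follows from (12), Lemma 5 and (19). Lemma 6 gives finite length, so $x_k$ converges to some $x^*$.

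By part (1) and continuity, $\theta(x^*)=0$; indeed $\theta(x_k)\to0$ along $J$. If $x^*$ is feasible, it is regular and therefore a KKT point.

(3) Take $p(\tau)=C\tau^{-\nu}$. The sequence $e_k^{1-2\nu}$ is nondecreasing. For large $k\in J$, convexity of $\tau^{1-2\nu}$ and (16) give

$$
e_{k+1}^{1-2\nu}-e_k^{1-2\nu}\ge(2\nu-1)e_k^{-2\nu}(e_k-e_{k+1})\ge(2\nu-1)a/C^2 .
$$

By (15), $e_k=O(k^{-1/(2\nu-1)})$. Then (17) with $N=\lfloor k/b\rfloor$ gives the assertion with $\sigma=(1-\nu)/(2\nu-1)$. □

**Remark 2.** The correction (5) does not by itself imply (3). Let $n=2$, $r\le1$, and let $B_0$ be the identity. Feed (6) with a unit eigenvector $s_k$ for the least eigenvalue of $B_k$ and with $y_k=s_k+s_k^\perp$, where $s_k^\perp$ is a unit vector orthogonal to $s_k$. By induction the least eigenvalue is at most $1$, neither correction nor damping is active, and $s_k^TB_{k+1}s_k=1$. By (7), the trace grows by at least $1$ in every update.

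The last theorem concerns Powell's update with no modification.

**Theorem 3.** *Let Assumption 1 hold, and let $r=0$ and $\Gamma=\infty$. Suppose that $f$ and all $c_i$ are convex, that some $\hat x$ satisfies $c_i(\hat x)<0$ for all $i\in I$, and that $\{x_k\}$ and $\{d_k\}$ are bounded. Then Algorithm 1 either stops at a solution of (1) or generates a sequence all of whose accumulation points are solutions.*

**Proof.** If $i\in I$ and $c_i(x)=\Phi(x)$, then $\nabla c_i(x)^T(\hat x-x)\le c_i(\hat x)-\Phi(x)<0$. Thus every point is regular, and every stationary point is a solution. This settles finite termination.

*A bound on the average of $K_k$.* Let the iterates lie in a ball of radius $R$, and let $M$ be a Lipschitz constant of all gradients on the concentric ball of radius $3R$. The function $\ell=\mu_0^kf+\sum_{i\in I}\mu_i^kc_i$ is convex, and the point $x_{k+1}-y_k/M$ lies in the larger ball. At that point, compare the linear lower bound for $\ell$ from $x_k$ with the quadratic upper bound from $x_{k+1}$. This gives

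$$
\ell(x_{k+1})-\ell(x_k)-\nabla\ell(x_k)^Ts_k\ge\|y_k\|^2/(2M).
$$

Adding the same inequality with $x_k$ and $x_{k+1}$ exchanged yields the familiar bound $\|y_k\|^2\le My_k^Ts_k$. We may therefore sum (13). Since traces are positive, there is $C>0$ with

$$
\sum_{j<k}(1+K_j)\le Ck\qquad(k\ge1).\tag{20}
$$

*One accumulation point is a solution.* By (20), the set $J'=\{j:1+K_j\le2C\}$ contains at least half of the indices below any $k$. For $k\in J'$, (10) gives $\Delta_k\ge\theta(x_k)/(2C)$. Both $\|d_k\|$ and $\theta(x_k)$ are bounded, so (11) gives $C_4>0$ such that

$$
t_k\Delta_k\ge C_4\,\theta(x_k)^2\qquad(k\in J').\tag{21}
$$

By Lemma 3, $\theta(x_k)\to0$ along $J'$. Hence some accumulation point is a solution, and $\Phi(x_k)\to0$ by monotonicity.

*All accumulation points are solutions.* It suffices to show that $f(x_k)$ converges. If some iterate is feasible, this is contained in Lemma 3. Otherwise write $\Phi_k=\Phi(x_k)>0$. By (12), (18) and (21), for large $k\in J'$,

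$$
\frac1{\Phi_{k+1}}-\frac1{\Phi_k}\ge\frac{\Phi_k-\Phi_{k+1}}{\Phi_k^2}\ge\beta C_4\eta^2 .
$$

Therefore $\Phi_k=O(1/k)$. For large $N$ and $k\ge N$, (10) and (18) give

$$
(t_k\Phi_k)^2\le\Phi_N\,t_k\Phi_k\le\eta^{-1}\Phi_N(1+K_k)\,t_k\Delta_k .
$$

By (12), $\sum_{k\ge N}t_k\Delta_k\le\Phi_N/\beta$. The Cauchy–Schwarz inequality and (20) now yield

$$
\sum_{N\le k<2N}t_k\Phi_k\le\Big(\frac{\Phi_N}{\eta}\cdot2CN\cdot\frac{\Phi_N}{\beta}\Big)^{1/2}=O(N^{-1/2}).
$$

Summing over $N=2^j$ shows that $\sum_kt_k\Phi_k<\infty$. By (4), $f(x_{k+1})\le f(x_k)+t_k\Phi_k$. A bounded sequence with summable increases converges, so $f(x_k)$ converges. □

**Remark 3.** The boundedness required in Theorem 3 is contained in the first hypothesis of [19]. It holds automatically when the constraints include finite lower and upper bounds on all variables. Indeed, $z_k\le\Phi(x_k)\le\Phi(x_0)$, so both $x_k$ and $x_k+d_k$ violate those bounds by at most $\Phi(x_0)$.

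## 4. Examples

Both examples have $x=(u,v)\in\mathbb R^2$ and are verified analytically. The first explains why we replaced the line search of [19].

**Example 1.** The method of [19] backtracks along $1,\omega,\omega^2,\dots$ on the merit function $f+\sigma\Phi$. Its predicted slope is

$$
\nabla f(x)^Td+\sigma\Big(\max_{i\in I:\,c_i(x)=\Phi(x)}\{c_i(x)+\nabla c_i(x)^Td,\,0\}-\Phi(x)\Big),
$$

and $\sigma$ is left unchanged when this slope is at most $-d^TB_kd$. Take

$$
f\equiv0,\qquad c_1=10u+v,\qquad c_2=u,\qquad x_0=(11,-98),
$$

with $B_k$ the identity, $\sigma_0=1$, $\beta=\frac14$ and $\omega=\frac1{10}$.

Suppose that $u_k>10$ and $c_1(x_k)-c_2(x_k)=10^{-k}$, as is true for $k=0$. Then (2) has the solution $d_k=(-1,0)$, $z_k=u_k-1$. The predicted slope is $-10$, so $\sigma$ stays equal to $1$. The acceptance condition reads

$$
\max\{-10t,\,-10^{-k}-t\}\le-\tfrac52t,
$$

that is, $t\le\frac23\,10^{-k}$. Hence $t_k=10^{-k-1}$, and the new gap between $c_1$ and $c_2$ is $10^{-k}-9t_k=10^{-k-1}$.

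By induction, $u_k$ decreases to $11-\frac19$, and the limit point is infeasible. All four hypotheses of [19] hold, whereas both alternatives of its main theorem require feasibility. The cause is that the predicted slope ignores the nearly maximal constraint $c_2$.

The second example shows that convexity cannot be dropped from Theorem 3. As in [8,18], we first prescribe a self-similar run and then interpolate the objective. Here the damping is active, and the iterates converge.

**Example 2.** *There is a problem with $C^2$ data and a constraint that is nowhere active on which Algorithm 1, with $r=0$, $\Gamma=\infty$ and $B_0$ the identity, takes unit steps and converges to a nonstationary point.*

*One update.* Consider an unconstrained unit step at a point where $\nabla f=(1,\zeta)^T$, leading to a point where $\nabla f=(1,\zeta^+)^T$. Then $Bd=-(1,\zeta)^T$ and $y=(0,\zeta^+-\zeta)^T$. Let $\delta\ne0$ be the second component of $d$, and put

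$$
A=\frac1{B_{11}},\quad R=\delta^2\det B,\quad q=d^TBd,\quad \alpha=\frac{y^Td}{q},\quad\tilde\alpha=\max\{\alpha,\tfrac15\}.
$$

Any value of $\alpha$ can be obtained by choosing $\zeta^+=\zeta+\alpha q/\delta$.

Completing the square gives $q=A(1+R)$, and Cramer's rule gives $\delta\det B=B_{12}-B_{11}\zeta$. By (7), $\det B^+=\tilde\alpha\det B$. By (6), the first row of $B^+$ is

$$
(B_{11},B_{12})-\frac{(1,\zeta)}q-\frac{(1-\xi)\,\tilde y^T}{\tilde\alpha q},\qquad \tilde y=\xi y-(1-\xi)(1,\zeta)^T .
$$

Read off its first entry, and multiply the row by $(-\zeta^+,1)^T$ to find $\delta^+\det B^+$. With $W=1-\alpha-\alpha(1-\xi)/(\tilde\alpha R)$, we obtain

$$
\frac A{A^+}=1+\frac{(1-\xi)^2/\tilde\alpha-1}{1+R},\qquad
\delta^+=\frac W{\tilde\alpha}\,\delta,\qquad R^+=\frac{W^2}{\tilde\alpha}R.\tag{22}
$$

*A run of period three.* Define $\alpha_1>\alpha_2$ by

$$
\alpha_1\alpha_2=\tfrac{80}9,\qquad(\alpha_1-1)(\alpha_2-1)=\tfrac1{12}.
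$$

These are the roots of $\alpha^2-\frac{353}{36}\alpha+\frac{80}9$. Its signs at $1$, $8$ and $9$ show that $1<\alpha_2<8<\alpha_1<9$.

Start from $\zeta_0=-1$, so that $A=\delta=R=1$, and use the values $\alpha=-3,\alpha_1,\alpha_2$ cyclically. In the first update $\xi=\tilde\alpha=\frac15$ and $W=16$. By (22), $\delta$ is multiplied by $80$, $R$ becomes $1280$, and $A$ is divided by $2.1$.

The next two updates are undamped. Each multiplies $\delta$ by $(1-\alpha)/\alpha$, $R$ by $(1-\alpha)^2/\alpha$, and $A$ by $1+1/R$. Both start with $R\ge1280$.

After the three updates, $R=1280\cdot\frac1{144}\cdot\frac9{80}=1$ again. Meanwhile $\delta$ has been multiplied by $\rho=\frac34$, and $A$ by a positive number

$$
\lambda\le\frac{(1+1/1280)^2}{2.1}<\frac12<\rho^2 .
$$

Thus $\delta_{k+3}=\rho\delta_k$ and $q_{k+3}=\lambda q_k$ for all $k$. It follows that $\zeta_k$ has a limit $\zeta^*$, and that $\zeta_{k+3}-\zeta^*=(\lambda/\rho)(\zeta_k-\zeta^*)$.

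Take $u_0=0$ and

$$
v_0=-4(\delta_0+\delta_1+\delta_2)=-4(1+80/\alpha_1)\in(-44,-39).
$$

Then $v_{k+3}=\rho v_k$. Moreover $v_1=v_0+1$ and $v_2=v_0+81$, so $v_0<v_1<\rho v_0<0<v_2$.

*The objective.* No two of $v_0,v_1,v_2$ differ by a factor that is an integer power of $\rho$. Hence, for any $C>0$, there is a smooth function $\phi$ on $\mathbb R\setminus\{0\}$ with

$$
\phi(\rho v)=\lambda\phi(v),\qquad \phi(v_i)=C\lambda^{i/3},\qquad\phi'(v_i)=\zeta_i-\zeta^*\quad(i=0,1,2).
$$

To construct it, multiply $|v|^{\ln\lambda/\ln\rho}$ on each half-line by a smooth function of $\ln|v|$ that has period $|\ln\rho|$ and interpolates the data. Since $\lambda<\rho^2$, the exponent exceeds $2$, and setting $\phi(0)=0$ makes $\phi$ a $C^2$ function on $\mathbb R$.

Put $f(u,v)=u+\zeta^*v+\phi(v)$. Then $\nabla f(x_k)=(1,\zeta_k)^T$ for every $k$, and

$$
f(x_{k+1})-f(x_k)=-q_k-(\zeta_k-\zeta^*)\delta_k-C\lambda^{k/3}(1-\lambda^{1/3}).
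$$

Each term on the right is multiplied by $\lambda$ when $k$ increases by three. So for large $C$ the right side is at most $-q_k$ for all $k$.

Add the constant constraint $c_1\equiv-1-\max_kq_k$. Then (2) returns the prescribed directions with $\mu_0^k=1$ and $\Delta_k=q_k$, and (4) holds with $t=1$. The steps $d_k=(-q_k-\zeta_k\delta_k,\ \delta_k)$ are summable, so $x_k$ converges. Since $\partial f/\partial u\equiv1$ and the constraint is inactive, the limit is not stationary. □

The line search of [19] accepts the same unit steps, and its first three hypotheses hold in this example. So (3) cannot simply be deleted from that theorem when Powell's update is used on nonconvex problems.

## 5. Conclusions

For subproblem (2) and the damped BFGS update, the usual bounds on the matrices can be replaced by properties of the update itself. Convex problems with a Slater point and bounded iterates and directions need no change to Powell's rule. On nonconvex problems that rule can fail. Any positive curvature threshold, together with the test in Step 4, makes every accumulation point stationary. For tame data, bounded iterates and regular feasible accumulation points, the threshold alone gives convergence of the whole sequence.

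We have not determined whether the test can be omitted from Theorem 1 for arbitrary smooth data. Superlinear convergence and numerical performance were not studied.
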